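# Optimal Regret for Continuous Contextual Dueling Bandits with Heterogeneous Raters and Offline Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Schapire (2025) reduce contextual dueling bandits with actions in $\mathbb R^d$ to offline least squares. For a class of $N$ models they obtain regret $\tilde O(\sqrt{dT\log N})$, assuming that all raters share one score function and treating the score range $D$ as a constant. We remove both restrictions on convex action sets. Each comparison may come from a new anonymous rater, and only the *mean* of the raters' linear scores needs to be realizable. If the raters are within $\rho$ of their mean, our algorithm makes $O(\log T)$ oracle calls and its regret has leading term

$$O\Big(\big(\rho+\sqrt{D\log 2D}\big)\sqrt{dT\log N}\,\log T\Big).$$

The term in $\rho$ is optimal up to a constant, including the factor $\log T$. We also find the exact power of $\log T$ for sub-Gaussian and sub-exponential raters. With identical raters the factor $\log T$ disappears. In that case the dependence on $D$ is optimal up to logarithms, and provably better than that of the earlier algorithm.

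## 1 Introduction

Systems trained on human feedback usually learn from comparisons. Contextual dueling bandits [2] model this process: the learner sees a context, proposes two actions, and is told which one a rater prefers. For finitely many actions, Saha and Krishnamurthy [3] reduced the problem to online regression. Saha and Schapire [1] replaced online regression by offline regression and allowed continuous action sets. Their approach builds on reductions for reward feedback [4, 5]; see also [6, 7].

In the continuous model of [1], action $a$ beats action $b$ with probability $\sigma(\langle\phi^*(x),a-b\rangle)$, where $\phi^*$ belongs to a known class. Their main result [1, Theorem 11] bounds the regret per round by $O(\sqrt{d\mathcal E})$, where $\mathcal E$ is the oracle's error. It has two limitations.

**(1) All raters must have the same scores.** With reward feedback, it is enough for the mean score to be realizable. With comparisons this is not enough, because an average of sigmoids is not the sigmoid of the average. Pooled comparisons can rank actions against their mean scores [10, 11]. Recent work addresses heterogeneity through repeated comparisons by one rater [12], or through moments of the population in linear social choice [13]. Neither concerns contextual regret. Without contexts, the adversarial method of Lu et al. [17] applies to random linear scores and gives regret $\tilde O(T^{2/3})$.

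**(2) The score range is hidden.** The oracle controls errors in winning probabilities, whereas the analysis in [1] needs errors in scores. A global conversion costs a factor $e^{\Theta(D)}$. Zhang et al. [8] and Ben Yahmed et al. [9] confine this factor to a lower-order term, for identical raters. Their algorithms optimize over confidence sets in every round. Their bounds involve eluder dimensions, which are small for linear classes but can be polynomial in $N$ for general ones.

| Reference | Raters | Models | Leading regret term | A term exponential in $D$ |
|---|---|---|---|---|
| [1] | identical | offline oracle | $e^{O(D)}\tilde O(\sqrt{dT\log N})$ | yes |
| [8], [9] | identical | confidence sets | $\sqrt T$, scaled by an eluder dimension | yes |
| [17] | heterogeneous | no contexts | $\tilde O(T^{2/3})$ | no |
| Theorem 3 | identical | offline oracle | $\sqrt{D\log(2D)\,dT\log N}$ | no |
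| Theorem 9 | heterogeneous | offline oracle | $(\rho+\sqrt{D\log 2D})\sqrt{dT\log N}\log T$ | no |

*Table 1: Guarantees for scores that are linear in the action. The last three rows require a convex action set. The last row is stated for bounded heterogeneity.*

This leads to our question: *is realizability of the mean score enough for $\sqrt T$ regret with an offline oracle, and what do disagreement and score range cost?*

### 1.1 Our contributions

**Theorem 1 (Main result, informal).** *Let the action set be convex. Suppose that the mean score has range $D\ge1$ and belongs to a class of size $N\geq2$. Suppose that the raters' deviations from it have scale $\rho$ and tails $e^{-t^\alpha}$. With $O(\log T)$ least squares fits, the expected regret has leading term*

$$O\Big(\big(\rho+\sqrt{D\log 2D}\big)\sqrt{dT\log N}\,(\log T)^{1+1/\alpha}\Big).$$

*The power of $\log T$ can be dropped when $\rho=0$.*

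**(1) Warm-up: identical raters.** In the model of [1], and with the same oracle, we reduce the dependence on the score range to $\sqrt{D\log 2D}$ (Theorem 3).

**(2) Main result: heterogeneous raters.** We obtain $\tilde O(\sqrt T)$ regret from one bit per rater, without modeling the distribution of raters (Theorem 9).

**(3) Lower bounds.** The term in $\rho$ is optimal up to a constant for every $\alpha\in[1,\infty]$ (Theorem 11). The term in $D$ is optimal up to logarithms (Theorem 12). The algorithm of [1] can incur regret proportional to $D\sqrt T$ with identical raters, and linear regret with heterogeneous ones (Proposition 13).

**Origins of the techniques.** The epoch structure and the comparison of estimated with true gaps come from [4]. The log-determinant design comes from [5], and [1] adapted it to duels. Comparing nearby actions goes back to [15]; see also [16, 17]. Fox et al. [14] identified the random coefficients logit model from local variation in the alternatives, and Section 6 can be read as a quantitative version of that idea for the mean. Cancelling bias with random step lengths and signed weights is classical [18], as is extrapolation at Chebyshev nodes. What we add is a multiscale design, an extrapolation rule shown to remain usable when comparisons saturate, and the lower bounds.

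## 2 Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\sigma(z)=1/(1+e^{-z})$, so that $2\sigma(z)-1=\tanh(z/2)$. The action set $\mathcal K\subset\mathbb R^d$ is compact and convex. We assume that it has nonempty interior, since otherwise we can work in its affine hull. Write $\|\theta\|_{\mathcal K}=\max_{a,b\in\mathcal K}\langle\theta,a-b\rangle$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. All maximizers are selected measurably.

**Setting.** In round $t$, a pair $(x_t,\theta_t)$ is drawn independently from a fixed distribution. The learner sees the context $x_t$ but never the rater $\theta_t\in\mathbb R^d$. It plays $a_t,b_t\in\mathcal K$ and observes

$$o_t\sim\mathrm{Ber}\big(\sigma(\langle\theta_t,a_t-b_t\rangle)\big).$$

**Assumption 1 (Mean realizability).** The learner knows a number $D\ge1$ and a class $\Phi$ of maps $\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|_{\mathcal K}\le D$ for all $\phi$ and $x$. Some $\phi^*\in\Phi$ satisfies $\mathbb E[\theta\mid x]=\phi^*(x)$.

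**Assumption 2 (Heterogeneity).** For known $\rho\ge0$ and $\alpha\in[1,\infty]$, and for all $x$, all $a,b\in\mathcal K$ and all $t>0$,

$$\Pr\big(|\langle\theta-\phi^*(x),a-b\rangle|>\rho t\ \big|\ x\big)\le2e^{-t^\alpha}.$$

For $\alpha=\infty$ we mean that the deviation is at most $\rho$ almost surely.

The case $\rho=0$ is the feedback model of [1]. The case $\alpha=2$ includes Gaussian raters with an unknown, context-dependent covariance. We assume no symmetry, and the pooled preferences may contain cycles.

**Objective.** We use the regret of [1]. With $\mathbb E_{t-1}$ denoting expectation given the earlier rounds,

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{t-1}\Big[\max_{a\in\mathcal K}\langle\phi^*(x_t),a\rangle-\Big\langle\phi^*(x_t),\frac{a_t+b_t}2\Big\rangle\Big].$$

## 3 A Primer on Regression with Clipped Predictions

A *link* is a continuous nondecreasing function $\psi:\mathbb R\to[-1,1]$. It defines predictors $f_\phi(x,v)=\psi(\langle\phi(x),v\rangle)$, and we write $f^*=f_{\phi^*}$. Our labels will have a small bias, and their mean may lie beyond the range of the link. The next definition allows both.

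**Definition 1 (Calibration).** A distribution of $(x,v,y)$ with $y\in[-1,1]$ is *$\beta$-calibrated* if, almost surely, for all $z\in\mathbb R$,

$$\big(\psi(z)-f^*(x,v)\big)\big(\mathbb E[y\mid x,v]-f^*(x,v)\big)\le\beta\,|\psi(z)-f^*(x,v)|.\tag{1}$$

Condition (1) holds at $(x,v)$ in each of the following cases:

- $|\mathbb E[y\mid x,v]-f^*|\le\beta$;
- $f^*=\max\psi$ and $\mathbb E[y\mid x,v]\ge f^*-\beta$;
- $f^*=\min\psi$ and $\mathbb E[y\mid x,v]\le f^*+\beta$.

**Assumption 3 (Offline oracle).** Given the link and $n$ i.i.d. $\beta$-calibrated samples, `OffReg` returns a map $\hat\phi$ with $\sup_x\|\hat\phi(x)\|_{\mathcal K}\le D$. With probability at least $1-\delta$,

$$\mathbb E_{x,v}(f_{\hat\phi}-f^*)^2\le\mathcal E(\delta,n)+8\beta^2.$$

We need this only for the sigmoid link with $\beta=0$ in Section 4, and for clipped linear links in Section 6. It follows from the excess-risk guarantee that [1, Assumption 2] requires of an offline oracle.

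**Lemma 2.**

*(i) An oracle with outputs in $\Phi$ and excess square loss at most $\mathcal E_0(\delta,n)$ satisfies Assumption 3 with $\mathcal E=2\mathcal E_0$.*

*(ii) If $|\Phi|=N$, least squares satisfies Assumption 3 with $\mathcal E(\delta,n)=150\ln(N/\delta)/n$. Its expected error is at most $150\ln(eN)/n+8\beta^2$.*

The proof is in Appendix A.

## 4 Warm-Up: Identical Raters and the Score Range

**`Short-Duel`: key algorithmic ideas.** A duel between very unequal actions is expensive, and its outcome is nearly deterministic. We therefore compare the greedy action with a point a short step away from it. The step should keep the true score difference bounded. The right length depends on how wrong the current model is at the current context. This is unknown, so we draw the scale at random.

We state the algorithm for a general way of producing labels, so that Section 6 can reuse it. Set

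$$r=1+\rho,\qquad J=\lceil\log_2 2D\rceil,\qquad G=2r^2+16DJ.$$

The scales are $\lambda_j=2^jr$ for $j=0,\dots,J$. Their probabilities are $p_0=1/2$ and $p_1=\dots=p_J=1/(2J)$.

**Definition 2 (Probe).** A probe consists of a link $\psi$ and a distribution of $(s,\xi)\in(0,1]\times\{\pm1\}$. To probe a direction $v$ from $b\in\mathcal K$, draw $(s,\xi)$, play $(b+sv,b)$, and record $y=\xi(2o-1)$. It is an *$(L,\beta)$-probe* if:

- **(P1)** $\psi(z')-\psi(z)\ge(z'-z)/L$ whenever $-5\le z\le z'\le5$;
- **(P2)** the label satisfies (1) for all $x$, all $b\in\mathcal K$ and all $v\in(\mathcal K-b)/r$.

Epoch $m$ has length $n_m$, and $m(T)$ is the epoch containing round $T$. Fix a nonincreasing sequence $\mathcal E_m\in(0,4]$ with

$$\mathcal E_m\ge\min\{4,\ \mathcal E(\delta/(2m^2),n_m)\}.$$

Given a nonincreasing sequence of positive tuning parameters $\Xi_m$, define

$$A_m=Gd\,\Xi_m,\qquad\epsilon_1=2D,\qquad\epsilon_{m+1}=\min\Big\{2D,\ 5\sqrt{A_m\max(1,\epsilon_m)}\Big\},\tag{2}$$

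and let $\kappa_m=\min(1,\epsilon_m)$.

> **Algorithm 1: `Short-Duel`**
>
> Choose any $\phi_1\in\Phi$. In each round of epoch $m=1,2,\dots$:
>
> 1. Observe $x$. Choose $\hat a\in\arg\max_{a\in\mathcal K}\langle\phi_m(x),a\rangle$, and put $c(v)=-\langle\phi_m(x),v\rangle$.
> 2. Draw $j\sim p$, and let $\mathcal V_j=\{v\in(\mathcal K-\hat a)/\lambda_j:\ c(v)\le1\}$.
> 3. Let $q_j$ maximize $\ln\det\mathbb E_q[vv^\top]-(d/\kappa_m)\,\mathbb E_q[c(v)]$ over distributions $q$ on $\mathcal V_j$.
> 4. Draw $v\sim q_j$, probe $v$ from $\hat a$, and store $(x,v,y)$.
>
> At the end of the epoch, run `OffReg` on its samples to obtain $\phi_{m+1}$.

The played actions are feasible by convexity. Step 3 is a log-determinant program of the kind used in [1, 5].

### 4.1 Performance Guarantees of Algorithm 1

Suppose that $\rho=0$. The *plain probe* takes $s=\xi=1$ and $\psi(z)=\tanh(z/2)$. Its labels have mean $f^*$, and $\psi'\ge1/(2\cosh^2 2.5)\ge1/76$ on $[-5,5]$. It is therefore a $(76,0)$-probe. The resulting regression problem is that of [1], up to an affine change of the labels.

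**Theorem 3 (Identical raters).** *Suppose that Assumptions 1–3 hold with $\rho=0$, and that $n_{m+1}\le2n_m$. Run Algorithm 1 with the plain probe and $\Xi_m=76^2\mathcal E_m$. With probability at least $1-\delta$, for all $T$,*

$$\mathrm{Reg}_T=O\Big(Dn_1+\sum_{m=2}^{m(T)}n_m\Big(\sqrt{Gd\,\Xi_{m-1}}+Gd\,\Xi_{m-1}\Big)\Big).\tag{3}$$

*Here $G=O(D\log2D)$.*

## 5 Regret Analysis of `Short-Duel`: Proof of Theorem 3

The analysis in this section holds for every $\rho$ and every probe. Fix a context $x$ and an epoch $m$. Write $\theta^*=\phi^*(x)$, $\hat\theta=\phi_m(x)$ and $\kappa=\kappa_m$.

**Lemma 4 (Properties of the design).** *For every $j$, we have $\mathbb E_{q_j}c\le\kappa$. Moreover, for all $\Delta\in\mathbb R^d$ and $v\in\mathcal V_j$,*

$$\langle\Delta,v\rangle^2\le\frac d\kappa\,\big(\kappa+c(v)\big)\,\mathbb E_{w\sim q_j}\langle\Delta,w\rangle^2.$$

*Proof.* The set $\mathcal V_j$ is compact and contains $(\mathcal K-\hat a)/\max(\lambda_j,D)$. Hence it contains $0$ and spans $\mathbb R^d$. A maximizer $q_j$ therefore exists, and $H=\mathbb E_{q_j}[vv^\top]$ is invertible. The derivative of the objective toward the point mass at $v$ is nonpositive:

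$$v^\top H^{-1}v-d-\frac d\kappa\big(c(v)-\mathbb E_{q_j}c\big)\le0.$$

Taking $v=0$ gives the first claim. The second follows from $c\ge0$ and the Cauchy–Schwarz inequality. ∎

### 5.1 Relating Estimated Gaps to True Gaps

Let $a^*$ maximize $\langle\theta^*,\cdot\rangle$ over $\mathcal K$. The true and estimated gaps are $g^*(a)=\langle\theta^*,a^*-a\rangle$ and $g(a)=\langle\hat\theta,\hat a-a\rangle$. Both lie in $[0,D]$.

**Definition 3 (Discrepancy).** For $\|\theta\|_{\mathcal K}\le D$, let

$$u_x(\theta)=\max_{a\in\mathcal K}\Big\{|\langle\theta-\theta^*,a-a^*\rangle|-\tfrac12g^*(a)\Big\}\in[0,2D].$$

**Lemma 5.** *Let $u=u_x(\hat\theta)$. For all $a\in\mathcal K$,*

$$g^*(a)\le2g(a)+2u\qquad\text{and}\qquad g(a)\le\tfrac32g^*(a)+2u.$$

*Proof.* Let $h(a)=\langle\hat\theta,a^*-a\rangle$. By Definition 3, $\frac12g^*-u\le h\le\frac32g^*+u$. Since $\hat a$ is greedy, this gives $-u\le h(\hat a)\le0$. Both claims now follow from $g(a)=h(a)-h(\hat a)$. ∎

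### 5.2 The Recursion: Bounding the Next Discrepancy by the Current One

The next lemma holds at each context separately, even where the current model is badly wrong.

**Lemma 6 (One-step recursion).** *Let $\psi$ satisfy (P1), and let $\|\theta'\|_{\mathcal K}\le D$. Put $u=u_x(\hat\theta)$ and*

$$W=\frac{GdL^2}\kappa\sum_{j=0}^Jp_j\,\mathbb E_{v\sim q_j}\big(\psi(\langle\theta',v\rangle)-\psi(\langle\theta^*,v\rangle)\big)^2.$$

*Then $u_x(\theta')\le W+2\sqrt{W(3u+\kappa)}$.*

Averaging over contexts gives the regret bound.

**Proposition 7 (Regret for any probe).** *Suppose that Assumptions 1 and 3 hold. Suppose that epoch $m$ uses an $(L_m,\beta_m)$-probe with $L_m^2(\mathcal E_m+8\beta_m^2)\le\Xi_m$. With probability at least $1-\delta$, for all $T$,*

$$\mathrm{Reg}_T\le3\sum_{m\le m(T)}n_m\epsilon_m.$$

*If $n_{m+1}\le2n_m$, this implies (3). If the oracle's error in epoch $m$ is instead at most $\mathcal E_m+8\beta_m^2$ in expectation, the same bounds hold for $\mathbb E\,\mathrm{Reg}_T$.*

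Both proofs are in Appendix B. Theorem 3 is Proposition 7 applied to the plain probe.

For an arbitrary schedule, (2) gives $\epsilon_{m+1}\le5\sqrt{2DA_m}$. When $\rho=0$ and $D=O(1)$, this recovers the bound of [1, Theorem 11] on convex sets, including for schedules with $O(\log\log T)$ epochs.

## 6 Main Algorithm: Contextual Dueling Bandits with Heterogeneous Raters

**`Short-Duel-Mix`: key algorithmic ideas.** A duel of length $s$ in direction $v$ has mean response $\mathbb E[\tanh(s\langle\theta,v\rangle/2)\mid x]$. Its derivative at $s=0$ is $\langle\phi^*(x),v\rangle/2$, for every distribution of raters. A single small $s$ estimates this derivative with polynomial bias. A signed combination of $k$ lengths makes the bias exponentially small in $k$, while amplifying the noise only by $O(k)$.

There is a further difficulty. At contexts where the model is wrong, the score difference can be far outside the range in which extrapolation is accurate. The labels there must not mislead the oracle. We show that our combination keeps the correct sign and stays away from zero for all large arguments. This is enough for calibration.

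Let $t_i=\cos\frac{(2i-1)\pi}{4k}$ for $i\in[k]$. These are the positive zeros of the Chebyshev polynomial $T_{2k}$. Define

$$w_i=\frac1{t_i}\prod_{l\ne i}\frac{t_l^2}{t_l^2-t_i^2},\qquad S=\sum_{i=1}^k|w_i|,\qquad F(z)=\sum_{i=1}^kw_i\tanh(t_iz).$$

**Lemma 8 (Linearizing the sigmoid).** *The function $F$ is odd, and:*

1. *$1\le S\le2k$;*
2. *$|F(z)-z|\le3^{-k}$ for $|z|\le1$;*
3. *$\tanh z\le F(z)\le z$ for every $z\ge0$.*

> **Algorithm 2: `Short-Duel-Mix`**
>
> Run Algorithm 1. In epoch $m$, set
> $$\ell=4+\ln(4/\mathcal E_m),\qquad k=\lceil\ell\rceil,\qquad R=\ell^{1/\alpha},\qquad\Xi_m=800\,\mathcal E_m\,\ell^{2+2/\alpha},$$
> and use the following probe.
>
> 1. Draw $i\in[k]$ with probability $|w_i|/S$.
> 2. Set $s=t_i/(4R)$ and $\xi=\operatorname{sign}(w_i)$.
> 3. Use the link $\psi(z)=\max\{-5R,\min\{z,5R\}\}/(8RS)$.

### 6.1 Performance Guarantees of Algorithm 2

**Theorem 9 (Heterogeneous raters).** *Suppose that Assumptions 1–3 hold and that $n_{m+1}\le2n_m$. With probability at least $1-\delta$, for all $T$, Algorithm 2 satisfies*

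$$\mathrm{Reg}_T=O\Big(Dn_1+\sum_{m=2}^{m(T)}n_m\Big(\sqrt{Gd\,\Xi_{m-1}}+Gd\,\Xi_{m-1}\Big)\Big),$$

*where $G=O(\rho^2+D\log2D)$ and $\Xi_m=O\big(\mathcal E_m\log^{2+2/\alpha}(8/\mathcal E_m)\big)$.*

**Corollary 10 (Finite classes).** *Let $|\Phi|=N\ge2$, $T\geq2$ and $n_m=2^{m-1}$. With $O(\log T)$ least squares fits,*

$$\mathbb E\,\mathrm{Reg}_T=O\Big(\Gamma\sqrt{dT\log N}+\Gamma^2d\log N\log T\Big).$$

*For Algorithm 2,*

$$\Gamma=\big(\rho+\sqrt{D\log2D}\big)(\log T)^{1+1/\alpha}.$$

*When $\rho=0$, Algorithm 1 with the plain probe achieves $\Gamma=\sqrt{D\log2D}$.*

Appendix C proves Lemma 8, Theorem 9 and Corollary 10.

## 7 Lower Bounds

The following two theorems apply to all learners, without any restriction on computation or on access to the data.

**Theorem 11 (The cost of heterogeneity).** *Let $d,k\ge1$ be integers, and let $\rho>0$, $\alpha\in[1,\infty]$ and $T\ge125^2(1+\rho)^4d^2k$. On $\mathcal K=[-\frac12,\frac12]^d$ there is a class of size $N=2^{kd}$, with $D=1$, such that every learner has*

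$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\rho\sqrt{dT\log N}\,\Big(\log\frac T{d\log N}\Big)^{1+1/\alpha}\Big)$$

*on some instance satisfying Assumptions 1 and 2.*

**Theorem 12 (The cost of the score range).** *Let $d,k\ge1$ be integers, and let $D\ge1$, $\rho=0$ and $T\ge kd$. On $\mathcal K=\operatorname{conv}\{0,e_1,\dots,e_d\}$ there is a class of size at most $(3\sqrt{dDT})^k$ on which every learner has worst-case expected regret at least $\frac1{64}\sqrt{DdTk}$.*

Together with Corollary 10, these determine the worst-case minimax regret over convex sets in $\mathbb R^d$ and classes of size at most $N$. Suppose that $N\ge2^d$, and that $T$ exceeds a fixed polynomial in $\rho,D,d$ and $\log N$.

- If $\rho^2\ge D\log_22D$, take $k=\lfloor\log_2(N)/d\rfloor$ in Theorem 11. The minimax regret is
$$\Theta\big(\rho\sqrt{dT\log N}\,(\log T)^{1+1/\alpha}\big).$$
The exponent of $\log T$ is $1$ for bounded raters, $3/2$ for sub-Gaussian raters and $2$ for sub-exponential raters.
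- For all $\rho$ and $D$, if also $N\ge3\sqrt{dDT}$, the minimax regret is $(\rho+\sqrt D)\sqrt{dT\log N}$ up to powers of $\log(dDT)$.

Our improvements require playing actions other than vertices.

**Proposition 13 (Playing only vertices).** *On a polytope, Algorithm 2 of [1] plays only vertices. Every learner that plays only vertices has:*

*(i) worst-case expected regret at least $\frac1{32}D\sqrt{dTk}$ in the setting of Theorem 12, on a class obeying the same size bound;*

*(ii) expected regret $\Omega(T)$ on an instance with $\mathcal K=[0,1]$, $N=2$, $\rho=D=1$ and $\alpha=\infty$.*

In particular, convexity cannot be dropped from Theorem 3 or Theorem 9. The proofs are in Appendix D.

## 8 Perspectives

On a convex action set, realizability of the mean score suffices for $\tilde O(\sqrt T)$ regret from anonymous comparisons and an offline oracle. Disagreement among raters costs its scale times an exactly determined power of $\log T$. The score range costs its square root, up to logarithms.

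**Future work.** Our algorithms need valid values of $\rho$, $\alpha$ and $D$, and it would be useful to adapt to them. The logarithms that multiply $\sqrt D$ are not determined. Like [1], we assume a solver for the design problem, and we make no claim about its running time on general convex bodies. Extensions to concave mean scores and to ranking feedback remain to be studied.

# Supplementary

## A Appendix for Section 3

*Proof of Lemma 2.* Fix $f=f_\phi$. Put $e^2=\mathbb E(f-f^*)^2$ with $e\geq0$, and let $X=(f-y)^2-(f^*-y)^2$. By (1),

$$\mathbb EX=e^2-2\,\mathbb E[(f-f^*)(y-f^*)]\ge e^2-2\beta e\ge e^2/2-2\beta^2.$$

This proves (i).

For (ii), note that $|X|\le4$ and $\mathbb EX^2\le16e^2$. Let $\Lambda=\ln(N/\delta)$, and let $\bar X$ be the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $\phi\in\Phi$ satisfies

$$\mathbb EX\le\bar X+\sqrt{\frac{32e^2\Lambda}n}+\frac{16\Lambda}{3n}\le\bar X+\frac{e^2}4+\frac{112\Lambda}{3n}.$$

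The least squares solution has $\bar X\le0$. Hence its error is at most $8\beta^2+150\Lambda/n$. Integrating this tail bound gives the bound in expectation. ∎

## B Appendix for Section 5

### B.1 Proof of Lemma 6

Let $\Delta=\theta'-\theta^*$. Let $j$ be the smallest index with $u\le\lambda_j$. It exists because $\lambda_J\ge2D$. Write $\lambda=\lambda_j$ and

$$\omega=\frac d\kappa\,\mathbb E_{v\sim q_j}\min\{1,\langle\Delta,v\rangle^2\}.$$

**Step 1: the true model does not saturate at this scale.** Let $v=(a-\hat a)/\lambda\in\mathcal V_j$. Then $g(a)=\lambda c(v)\le\lambda$. By Lemma 5, both $g^*(a)$ and $g^*(\hat a)$ lie in $[0,4\lambda]$. Hence $|\langle\theta^*,v\rangle|\le4$. By (P1) and monotonicity,

$$L\,\big|\psi(\langle\theta',v\rangle)-\psi(\langle\theta^*,v\rangle)\big|\ge\min\{1,|\langle\Delta,v\rangle|\}.$$

It follows that $W\ge Gp_j\omega$. In particular,

$$W\ge(r^2+8D)\,\omega\ \text{ if }j=0,\qquad W\ge8D\omega\ \text{ if }j\ge1.\tag{4}$$

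If $\omega\ge1/2$, then $u_x(\theta')\le2D\le W$ and we are done. From now on assume $\omega<1/2$.

**Step 2: removing the truncation.** Let $M=\max_{v\in\mathcal V_j}|\langle\Delta,v\rangle|$. For $|z|\le M$ we have $z^2\le\max(1,M^2)\min(1,z^2)$. Lemma 4 therefore gives

$$\langle\Delta,v\rangle^2\le\max(1,M^2)\,\omega\,(\kappa+c(v))\qquad\text{for all }v\in\mathcal V_j.$$

Since $\kappa+c(v)\le2$, we obtain $M^2<\max(1,M^2)$. So $M<1$, and

$$\langle\Delta,v\rangle^2\le\omega\,(\kappa+c(v))\qquad\text{for all }v\in\mathcal V_j.\tag{5}$$

**Step 3: extending to all actions.** Let $a\in\mathcal K$ and $\mu=\max(\lambda,g(a))$. By convexity, $(a-\hat a)/\mu\in\mathcal V_j$. Using (5), $\kappa\le1$ and $g(a)\le D$,

$$\langle\Delta,a-\hat a\rangle^2\le\omega\big(\mu^2\kappa+\mu g(a)\big)\le\omega\big(\lambda^2\kappa+(\lambda+2D)g(a)\big).$$

If $j=0$, then $\lambda=r\ge1$, and the last bracket is at most $(r^2+2D)(\kappa+g(a))$. If $j\ge1$, then $\lambda<2u\le4D$, and the bracket is at most $8Du+6Dg(a)$. In both cases, (4) and Lemma 5 give

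$$\langle\Delta,a-\hat a\rangle^2\le W\big(\kappa+u+g(a)\big)\le W\big(\kappa+3u+\tfrac32g^*(a)\big).$$

**Step 4: recentering at $a^*$.** Apply the last inequality to $a$ and to $a^*$. This gives

$$\begin{aligned}|\langle\Delta,a-a^*\rangle|&\le\sqrt{\tfrac32Wg^*(a)}+2\sqrt{W(3u+\kappa)}\\&\le\tfrac12g^*(a)+\tfrac34W+2\sqrt{W(3u+\kappa)}.\end{aligned}$$

The lemma follows from Definition 3. ∎

### B.2 Proof of Proposition 7

Given the earlier epochs, the samples of epoch $m$ are i.i.d. They are $\beta_m$-calibrated by (P2), because $\mathcal V_j\subset(\mathcal K-\hat a)/r$. The squared prediction error never exceeds $4$. By Assumption 3 and a union bound, with probability at least $1-\delta$ the oracle's error is at most $\mathcal E_m+8\beta_m^2$ in every epoch. We work on this event.

**The discrepancy.** The sequence $A_m$ is nonincreasing and $\epsilon_2\le\epsilon_1$. Induction in (2) shows that $\epsilon_m$ is nonincreasing.

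Let $U_m=\mathbb E_x\,u_x(\phi_m(x))$. We claim that $U_m\le\epsilon_m$ for all $m$. This is immediate whenever $\epsilon_m=2D$, which covers $m=1$.

Suppose that $U_m\le\epsilon_m$ and $\epsilon_{m+1}<2D$. Then $\epsilon_{m+1}=5z$, where $z=\sqrt{A_m\max(1,\epsilon_m)}$, and so $z\le\epsilon_m$. Apply Lemma 6 with $\theta'=\phi_{m+1}(x)$. The oracle guarantee gives

$$\mathbb E_xW\le A_m/\kappa_m=z^2/\epsilon_m.$$

By the Cauchy–Schwarz inequality,

$$U_{m+1}\le\frac{z^2}{\epsilon_m}+2\sqrt{\frac{z^2}{\epsilon_m}(3U_m+\kappa_m)}\le z+4z=\epsilon_{m+1}.$$

**The regret.** The midpoint of the played pair is $\hat a+sv/2$. Its estimated gap is at most $c(v)/2$. By Lemma 5, its true gap is at most $c(v)+2u_x(\phi_m(x))$. By Lemma 4, each round of epoch $m$ therefore contributes at most $\kappa_m+2U_m\le3\epsilon_m$.

**The closed form.** From (2) and the AM–GM inequality,

$$\epsilon_{m+1}\le5\sqrt{A_m}+25A_m+\epsilon_m/4.$$

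Multiply by $n_{m+1}$, use $n_{m+1}\le2n_m$ in the last term, and sum over $m$. Rearranging gives

$$\sum_{m\le m(T)}n_m\epsilon_m\le4Dn_1+2\sum_{m=2}^{m(T)}n_m\big(5\sqrt{A_{m-1}}+25A_{m-1}\big),$$

which proves (3).

For the statement in expectation, let $U_m$ and $\mathbb EW$ also average over the samples. Every step above remains valid. ∎

## C Appendix for Section 6

### C.1 Proof of Lemma 8

The numbers $w_it_i$ are the Lagrange weights for evaluation at $0$ from the nodes $t_1^2,\dots,t_k^2$. They sum to one, so $S\ge1$.

Define the polynomial $Q$ by $Q(t^2)=T_{2k}(t)=(-1)^k\cos(2k\arcsin t)$. Its roots are the $t_i^2$, and

$$|Q(0)|=1,\qquad\sum_i\frac1{t_i^2}=-\frac{Q'(0)}{Q(0)}=2k^2,\qquad|Q'(t_i^2)|=\frac k{t_i\sqrt{1-t_i^2}}\ge\frac k{t_i}.$$

Since $w_it_i=-Q(0)/(t_i^2Q'(t_i^2))$, we get $|w_i|\le1/(kt_i^2)$. Summing gives $S\le2k$.

For the other claims, we use the partial fraction expansion

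$$\tanh z=\sum_{p\ge0}\frac{2z}{c_p^2+z^2},\qquad c_p=\big(p+\tfrac12\big)\pi,\qquad\sum_{p\ge0}\frac2{c_p^2}=1.$$

Fix $c>0$ and $z\ne0$. Let $P$ be the polynomial of degree below $k$ that interpolates $u\mapsto1/(c^2+uz^2)$ at the nodes. The polynomial $1-(c^2+uz^2)P(u)$ has degree at most $k$, vanishes at the nodes, and equals $1$ at $u=-c^2/z^2$. These conditions determine it. Evaluating at $u=0$ gives

$$1-c^2P(0)=\prod_{i=1}^k\frac{t_i^2z^2}{c^2+t_i^2z^2}.$$

Also $P(0)=\sum_iw_it_i/(c^2+t_i^2z^2)$. Applying this to each term of the expansion yields

$$F(z)=\sum_{p\ge0}\frac{2z}{c_p^2}\Big(1-\prod_{i=1}^k\frac{t_i^2z^2}{c_p^2+t_i^2z^2}\Big).$$

If $|z|\le1$, each factor of the product is at most $1/(1+\pi^2/4)<1/3$. This proves claim 2. For every $z$, the product lies in $[0,\ z^2/(c_p^2+z^2)]$. This proves claim 3. ∎

### C.2 Proof of Theorem 9

We verify the hypotheses of Proposition 7.

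**Slope.** Since $R\ge1$, (P1) holds with

$$L=8RS\le16Rk\le20\,\ell^{1+1/\alpha}.$$

**Calibration.** Fix $x$, $b\in\mathcal K$ and $v\in(\mathcal K-b)/r$. Write $\langle\theta,v\rangle=\bar z+\zeta$, where $\bar z=\langle\phi^*(x),v\rangle$. Given $x$, the learner's random choices are independent of $\theta$. So $\mathbb E\zeta=0$, and

$$S\,\mathbb E[y\mid x,v]=\mathbb EF(Y),\qquad\text{where }Y=\frac{\bar z+\zeta}{8R}.$$

Let $B=\{|\zeta|>R\}$. If $\alpha=\infty$, this event is null. Otherwise, Assumption 2 gives $\Pr(|\zeta|>Rt)\le2e^{-\ell t}$ for $t\ge1$. In both cases,

$$\Pr(B)\le\frac{\mathbb E[|\zeta|\mathbf 1_B]}R\le2e^{-\ell}+2\int_1^\infty e^{-\ell t}\,dt\le4e^{-\ell}.\tag{6}$$

Put $\beta=5e^{-\ell}$. By symmetry, it suffices to treat $\bar z\ge0$.

*Case $0\le\bar z\le7R$.* Off $B$ we have $|Y|\le1$, so $|F(Y)-Y|\le3^{-k}$. On $B$, Lemma 8 gives $|F(Y)-Y|\le|Y|\le|\zeta|/R$. By (6),

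$$\Big|\mathbb EF(Y)-\frac{\bar z}{8R}\Big|\le3^{-k}+4e^{-\ell}\le\beta.$$

Divide by $S\ge1$. If $\bar z\le5R$, we obtain $|\mathbb E[y\mid x,v]-f^*|\le\beta$. If $\bar z>5R$, then $f^*=\max\psi$, and we obtain $\mathbb E[y\mid x,v]\ge f^*-\beta$.

*Case $\bar z>7R$.* Off $B$ we have $Y\ge3/4$, so $F(Y)\ge\tanh(3/4)>5/8$. On $B$ we have $F(Y)\ge\min(0,Y)\ge-|\zeta|/(8R)$. By (6),

$$\mathbb EF(Y)\ge\tfrac58-3e^{-\ell}.$$

Here $f^*=\max\psi=5/(8S)$, so again $\mathbb E[y\mid x,v]\ge f^*-\beta$.

This proves (P2).

**Tuning.** We have $8\beta^2=200e^{-8}(\mathcal E_m/4)^2\le\mathcal E_m$. Therefore

$$L^2(\mathcal E_m+8\beta^2)\le800\,\mathcal E_m\,\ell^{2+2/\alpha}=\Xi_m.$$

The function $\mathcal E\mapsto\mathcal E\,(4+\ln(4/\mathcal E))^{2+2/\alpha}$ is nondecreasing on $(0,4]$, because $2+2/\alpha\le4$. So $\Xi_m$ is nonincreasing, and Proposition 7 applies. ∎

### C.3 Proof of Corollary 10

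Take $\mathcal E_m=\min\{4,\ 150\ln(eN)/n_m\}$. By Lemma 2, the expectation form of Proposition 7 applies. For $m\le m(T)$ we have $n_m\le T$, and hence $\ell=O(\log T)$. Thus $A_m=O(\Gamma^2d\log N/n_m)$ for either probe.

The square-root terms in (3) form a geometric sum of order $\Gamma\sqrt{dT\log N}$. Each of the $O(\log T)$ other terms is $O(\Gamma^2d\log N)$. ∎

## D Appendix for Section 7

We bound the average regret under a prior on instances, so we may assume that the learner is deterministic. For a context $x$ and a coordinate $i$, consider the $i$-th coordinate of the midpoint that the learner would play in round $t$ if $x_t=x$. Let $Y_{x,i}$ be its average over $t\in[T]$. This is the same function of the history under every instance.

### D.1 A population that hides its mean

We build a distribution of raters from a signed measure, in the spirit of moment-matching lower bounds [19]. Its mean exceeds its response to duels of every length by a logarithmic factor.

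**Lemma 14.** *There is a universal $c>0$ such that, for every $\eta\in(0,1/500]$, some random variable $Z\in[-1,1]$ satisfies*

$$\Pr(Z\ne0)\le\sqrt\eta,\qquad c\,\eta\ln\tfrac1\eta\le\mathbb EZ\le\eta\ln\tfrac1\eta,\qquad\sup_{s\in\mathbb R}|\mathbb E\tanh(sZ)|\le\eta.$$

*Proof.* Let $n=\lfloor\ln(1/\eta)/(2\ln22)\rfloor\ge1$, and let $\nu_j=1+j/n$ for $j\in[n]$. We use the partial fractions

$$\prod_{j=1}^n\frac{\nu_j}{\nu_j-w}=\sum_{j=1}^n\frac{C_j}{\nu_j-w},\qquad C_j=\nu_j\prod_{l\ne j}\frac{\nu_l}{\nu_l-\nu_j}.\tag{7}$$

The coefficients satisfy

$$\sum_j|C_j|\le\sum_j\frac{2^nn^{n-1}}{(j-1)!\,(n-j)!}\le\frac{4^nn^n}{n!}\le11^n.$$

Put $b_j=C_j(1+n\nu_j)^{-3}$. Let $Z=\operatorname{sign}(b_j)/\nu_j$ with probability $\frac{n\eta}2|b_j|$, and let $Z=0$ otherwise. The total mass away from zero is at most $\eta\,22^n\le\sqrt\eta$. For every odd function $f$,

$$\mathbb Ef(Z)=\frac{n\eta}2\sum_jb_j\,f(1/\nu_j).\tag{8}$$

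**The mean.** Let $E_1,\dots,E_n$ be independent standard exponential variables, and let $V$ be an independent Gamma$(3,1)$ variable. By (7), $X=\sum_jE_j/\nu_j$ has density $\sum_jC_je^{-\nu_jt}$ on $t>0$. Hence

$$\Pr(X>nV)=\sum_j\frac{C_j}{\nu_j}\,\mathbb Ee^{-n\nu_jV}=\sum_j\frac{b_j}{\nu_j}.$$

The Paley–Zygmund inequality gives $\Pr(\sum_jE_j>n/2)\ge1/8$. Since $\nu_j\le2$, the probability above lies between $\Pr(V\le1/4)/8$ and $1$. Taking $f(z)=z$ in (8) gives both bounds on $\mathbb EZ$.

**The response.** By oddness, it suffices to treat $s>0$. For real $p>0$ and $q$,

$$|\tanh(p+iq)|^2=\frac{\sinh^2p+\sin^2q}{\sinh^2p+\cos^2q}\le1+\frac{q^2}{p^2}.$$

Hence $|\tanh(s/w)|\le|w|/\operatorname{Re}w$ whenever $\operatorname{Re}w>0$.

The function $h(w)=\tanh(s/w)(1+nw)^{-3}$ is analytic in that half-plane. For $\operatorname{Re}w\ge1/(2n)$, it satisfies $|h(w)|\le2/|1+nw|^2$. Apply Cauchy's formula along the line $w=1/(2n)+iy$, closing the contour to the right. With (7), this gives

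$$\sum_jb_j\tanh(s/\nu_j)=\sum_jC_jh(\nu_j)=\frac1{2\pi}\int_{\mathbb R}h(w)\prod_j\frac{\nu_j}{\nu_j-w}\,dy.$$

On this line, the product has modulus at most $(1-\frac1{2n})^{-n}\le2$. The right side is therefore at most

$$\frac1{2\pi}\int_{\mathbb R}\frac{4\,dy}{1+n^2y^2}=\frac2n$$

in modulus. By (8), $|\mathbb E\tanh(sZ)|\le\eta$. ∎

### D.2 Proof of Theorem 11

Let $\eta=\frac d4\sqrt{k/T}$, so that $\eta\le1/(500(1+\rho)^2)$. Take $Z$ from Lemma 14, and put

$$H=\big(\tfrac12\ln\tfrac1\eta\big)^{1/\alpha}\ge1,\qquad\gamma=\tfrac12\rho H\,\mathbb EZ.$$

Then $\gamma\le\frac\rho4\,\eta\ln^2\frac1\eta\le\rho\sqrt\eta\le\min(1,\rho/2)$.

**The instances.** Contexts are uniform on $[k]$. For $\chi\in\{\pm1\}^{k\times d}$, the rater at context $x$ is

$$\theta=\tfrac12\rho H\,Z\,\chi_{x,I}\,e_I,$$

where $I$ is uniform on $[d]$ and independent of $Z$. The mean is $\phi_\chi(x)=(\gamma/d)\chi_x$, and $\|\phi_\chi(x)\|_{\mathcal K}=\gamma\le1$. Let $\Phi$ consist of these $2^{kd}$ maps.

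The deviation in Assumption 2 is at most $\frac\rho2(H|Z|+1)\le\rho H$. This settles the case $\alpha=\infty$, and the range $t\ge H$ for finite $\alpha$. For $1/2\le t<H$, the probability of exceeding $\rho t$ is at most

$$\Pr(Z\ne0)\le\sqrt\eta=e^{-H^\alpha}\le e^{-t^\alpha}.$$

For $t<1/2$, the required bound exceeds one. So Assumption 2 holds.

**Information.** For any duel,

$$\mathbb E[2o-1\mid x,a,b]=\frac1d\sum_{i=1}^d\chi_{x,i}\,\mathbb E\tanh\big(\rho H(a_i-b_i)Z/4\big).$$

This mean has modulus at most $\eta$. Flipping $\chi_{x,i}$ changes it by at most $2\eta/d$, and only at context $x$.

Two $\pm1$ variables with means $\mu,\mu'$ have KL divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule, the two laws of the history have divergence at most

$$\frac Tk\cdot\frac{8\eta^2}{d^2}=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

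**Regret.** Under $\chi$, the expected regret equals

$$\frac{T\gamma}{kd}\sum_{x,i}\mathbb E_\chi\big[\tfrac12-\chi_{x,i}Y_{x,i}\big].$$

Since $Y_{x,i}\in[-\frac12,\frac12]$, each summand averages to at least $1/4$ over the two values of $\chi_{x,i}$. Some instance therefore has expected regret at least

$$T\gamma/4=\Omega\big(\rho\,T\eta\,(\ln\tfrac1\eta)^{1+1/\alpha}\big).$$

Substituting $\eta=\frac14\sqrt{d\log_2(N)/T}$ completes the proof. ∎

### D.3 Proof of Theorem 12

We hide good actions at rare contexts, a device also used in [20]. Contexts are uniform over $k$ groups of $M$ contexts each. By default, every coordinate of $\phi(x)$ equals $-D/2$. In each group, at most one pair $(x,i)$ is *planted*, meaning that $\phi(x)_i=D/2$. This class has size $(Md+1)^k$ and satisfies $\|\phi(x)\|_{\mathcal K}\le D$.

Under the prior, the groups are independent. Each group has no planted pair with probability $1/2$, and a uniformly random one otherwise.

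Fix one group and the parameters of all other groups. Let $P_0$ be the law of the history when this group has no planted pair, and let $P_{x,i}$ be the law when $(x,i)$ is planted. Put $Q=DT/(2kM)$. The expected regret incurred on this group satisfies

$$\mathcal R_0=Q\sum_{x,i}\mathbb E_0Y_{x,i}\ \text{ under }P_0,\qquad\mathcal R_{x,i}\ge Q\,(1-\mathbb E_{x,i}Y_{x,i})\ \text{ under }P_{x,i}.$$

Let $\tau$ be the average of $\mathrm{TV}(P_0,P_{x,i})$ over the $Md$ pairs. Since $Y_{x,i}\in[0,1]$,

$$\mathcal R_0\le Q/4\ \text{ and }\ \tau\le1/4\quad\Longrightarrow\quad\frac1{Md}\sum_{x,i}\mathcal R_{x,i}\ge Q/2.\tag{9}$$

Planting $(x,i)$ shifts the score difference at context $x$ by $D(a_i-b_i)$. The function $\ln\sigma$ is 1-Lipschitz, so such a round contributes KL divergence at most $D(a_i+b_i)$. Hence

$$\mathrm{KL}(P_0\,\|\,P_{x,i})\le4Q\,\mathbb E_0Y_{x,i}.$$

By the inequalities of Pinsker and Jensen, $\tau\le\sqrt{2\mathcal R_0/(Md)}$. Together with (9), this shows that the group's average regret under the prior is at least

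$$\tfrac12\min\{Q/4,\ Md/32\}.$$

Choose $M=\lceil\sqrt{DT/(kd)}\rceil\le2\sqrt{DT/(kd)}$. Then $Q\ge\frac14\sqrt{DdT/k}$ and $Md\ge\sqrt{DdT/k}$, while $Md+1\le3\sqrt{dDT}$. Summing over the $k$ groups completes the proof. ∎

### D.4 Proof of Proposition 13

Algorithm 2 of [1] samples from a distribution on pairs that maximizes the sum of two terms. The first is linear in $\mathbb E[a+b]$. The second is a positive multiple of

$$\ln\det\big(\mathbb E[(a-b)(a-b)^\top]+cI\big),\qquad c>0.$$

Replace $a$ and $b$ by conditionally independent random vertices with means $a$ and $b$. The first term is unchanged. The matrix gains a positive semidefinite summand, which is nonzero unless $a$ and $b$ were already vertices almost surely. Every maximizer is therefore supported on pairs of vertices.

**(i)** Use the construction of Appendix D.3. For a learner that plays only vertices, $P_0$ and $P_{x,i}$ can be coupled to agree until $e_i$ is played at context $x$. The expected number of such rounds under $P_0$ is at most $\frac{2T}{kM}\mathbb E_0Y_{x,i}$. Hence $\tau\le4\mathcal R_0/(DMd)$. By (9), each group contributes at least

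$$\tfrac12\min\{Q/4,\ DMd/16\}.$$

With $M=\lceil\sqrt{T/(kd)}\rceil$, the total is at least $\frac1{32}D\sqrt{dTk}$.

**(ii)** Let $Z=1/2$ with probability $p$ and $Z=-1/4$ otherwise, where

$$p\tanh\tfrac14=(1-p)\tanh\tfrac18.$$

Since $\tanh\frac14<2\tanh\frac18$, we have $2p>1-p$, and so $\mathbb EZ>0$.

Use a single context and the two instances $\theta=Z$ and $\theta=-Z$. Both satisfy the stated assumptions. In both, every duel between points of $\{0,1\}$ is a fair coin. The learner's actions therefore have the same law in the two instances, and its two expected regrets sum to $T\,\mathbb EZ$. ∎
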